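\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\co}{co}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title[Rate One for Nonconvex Differential Inclusions]{A Short Proof That
Forward Euler Converges With Rate One for Nonconvex Lipschitz Differential
Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Sandberg proved that, on a finite time interval, every solution path of a
differential inclusion in $\R^d$ is approximated with rate one by a Forward
Euler path, provided that the right-hand side is Lipschitz continuous with
uniformly bounded, non-empty compact values. We prove this by one induction
over the time steps, using Carath\'eodory's theorem and no earlier convergence
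result. The error constant obtained is smaller than the original one, and is
linear instead of quadratic in $d$. The same induction gives Sandberg's estimate
for right-hand sides made up of finitely many functions, without his smoothness
assumption.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The subject of this paper is the convergence theorem in \cite{Sandberg2009} for
the differential inclusion
\begin{equation}\label{eq:DI}
\begin{split}
x'(t)&\in F\big(x(t)\big),\\
x(0)&=x_0.
\end{split}
\end{equation}
Here $x_0\in\R^d$, and $F$ assigns to each point of $\R^d$ a non-empty compact
subset of $\R^d$, which need not be convex. We write $\abs{\cdot}$ for the
Euclidean norm, $B$ for its closed unit ball, and $\co$ for the convex hull. Sums
and scalar multiples of sets are taken elementwise. Two assumptions are made
on $F$. The first is the uniform bound
\begin{equation}\label{eq:Fbound}
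F(y)\subset KB,\quad\text{for all }y\in\R^d.
\end{equation}
The second is Lipschitz continuity in the Hausdorff distance, which for
compact values amounts to
\begin{equation}\label{eq:FLip}
F(y)\subset F(z)+L\abs{y-z}B,\quad\text{for all }y,z\in\R^d.
\end{equation}
By a solution to \eqref{eq:DI} we mean an absolutely continuous
$x:[0,T]\to\R^d$ that starts at $x_0$ and obeys the inclusion for almost every
$t$. Given a positive integer $N$, put $\Delta t=T/N$ and $t_n=n\Delta t$. A
Forward Euler path is a sequence with
\begin{equation}\label{eq:FE}
\begin{split}
\xi_{n+1}&\in\xi_n+\Delta t F(\xi_n),\quad 0\leq n\leq N-1,\\
\xi_0&=x_0.
\end{split}
\end{equation}

For convex-valued $F$, first order convergence is due to Dontchev and Farkhi
\cite{DF}. Without convexity, Grammel \cite{Grammel} obtained the order one
half. Sandberg reached order one, first for reachable sets
\cite{Sandberg2008} and then for paths. His result
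\cite[Theorem 2.2]{Sandberg2009} is that, under \eqref{eq:Fbound} and
\eqref{eq:FLip}, each solution $x$ to \eqref{eq:DI} admits a solution
$\{\xi_n\}$ to \eqref{eq:FE} with
\begin{equation}\label{eq:old}
\max_{0\leq n\leq N}\abs{x(t_n)-\xi_n}\leq
K\big(e^{LT}d(d+1)+2d+LTe^{LT}\big)\Delta t.
\end{equation}
We know of no other proof of this. The proof in \cite{Sandberg2009} first uses
\cite{DF} to replace $x$ by a path $\{\eta_n\}$ of the convexified scheme
$\psi(y)=y+\Delta t\co F(y)$. It then chooses $\xi_n$ so that $\eta_{n+d}$ stays
near the $d$-fold iterate $\psi^d(\xi_n)$, and treats the first and last $d$
steps separately. Its core is an estimate from \cite{Sandberg2008}, which
trades $\psi^{d+1}$ for one nonconvex step followed by $\psi^d$. The cost of the
trade is $KLd(d+1)\Delta t^2$, and this makes \eqref{eq:old} quadratic in $d$.

We keep Sandberg's idea of holding $d$ convexified steps in reserve, but we
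freeze the reserve at the current point. That is, we replace $\psi^d(\xi_n)$ by
the convex set
\begin{equation*}
\xi_n+d\,\Delta t\co F(\xi_n).
\end{equation*}
This set can absorb the increments of $x$ directly, so neither the convex
convergence theorem nor the intermediate path is needed. There are no iterated
maps to estimate and no special steps at the ends. The trade becomes the exact
inclusion $(d+1)\co A\subset A+d\co A$. That inclusion is classical, and we claim
no novelty for it or for its use in this problem. It is a special case of the
Shapley--Folkman lemma, and it is Schneider's bound on his non-convexity index;
see \cite{Schneider} and \cite[Theorem 2.10]{FMMZ}. Its short proof is included.
Confining an accumulated error to an invariant convex set is also a familiar
device in the study of error diffusion \cite{Adler}.

Section \ref{sec:results} contains the proof of \eqref{eq:old}, with a smaller
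constant. In section \ref{sec:FD} we note that the same proof covers the other
main result of \cite{Sandberg2009}, in which the values of $F$ are finite sets.

\section{The Results}\label{sec:results}
The one outside result we use is Carath\'eodory's theorem
\cite[Section 17]{Rockafellar}: for $A\subset\R^d$, each point of $\co A$ is a
convex combination of $d+1$ points of $A$, repetitions allowed. In particular,
$\co A$ is compact when $A$ is, and the next lemma always applies with $m=d$.

\begin{lem}\label{lem:split}
Let $A\subset\R^d$ and let $m$ be a positive integer. If each point of $\co A$
is a convex combination of $m+1$ points of $A$, then
\begin{equation*}
(m+1)\co A\subset A+m\co A.
\end{equation*}
\end{lem}
\begin{proof}
Write $z\in\co A$ as a convex combination $\sum_{i=0}^m\lambda_ia_i$ of points
of $A$, with $\lambda_0$ the largest weight. Then $(m+1)\lambda_0\geq1$. Hence
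$(m+1)z-a_0$ is a combination of $a_0,\ldots,a_m$ with nonnegative coefficients
of sum $m$, and so it lies in $m\co A$.
\end{proof}

We can now prove the convergence of paths.

\begin{thm}\label{thm:main}
Let $F$ have non-empty compact values in $\R^d$ and satisfy \eqref{eq:Fbound}
and \eqref{eq:FLip}. For each solution $x:[0,T]\to\R^d$ to \eqref{eq:DI} and each
$N\geq1$ there is a solution $\{\xi_n\}_{n=0}^N$ to \eqref{eq:FE} with
\begin{equation}\label{eq:new}
\max_{0\leq n\leq N}\abs{x(t_n)-\xi_n}\leq
K\big((3d+1)e^{LT}-d-1\big)\Delta t.
\end{equation}
\end{thm}
\begin{proof}
Put $G(y)=\co F(y)$. Taking convex hulls in \eqref{eq:Fbound} and
\eqref{eq:FLip} shows that both hold with $G$ in place of $F$. Define
\begin{equation*}
r_0=dK\Delta t,\qquad r_{n+1}=(1+L\Delta t)r_n+(2d+1)KL\Delta t^2.
\end{equation*}
We choose the points $\xi_n$ one at a time so that
\begin{equation}\label{eq:inv}
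x(t_n)\in\xi_n+d\,\Delta t\,G(\xi_n)+r_nB.
\end{equation}
For $n=0$ this holds with $\xi_0=x_0$, because $G(x_0)$ is a non-empty subset of
$KB$.

Suppose that \eqref{eq:inv} holds for some $n<N$. Since $G(\xi_n)\subset KB$ and
$\abs{x'}\leq K$ a.e., we have
\begin{equation*}
\abs{x(t)-\xi_n}\leq\rho:=r_n+(d+1)K\Delta t,\quad\text{for }t_n\leq t\leq t_{n+1}.
\end{equation*}
By \eqref{eq:FLip}, $x'(t)$ therefore lies in $G(\xi_n)+L\rho B$ for almost every
such $t$. This set is compact and convex, so it also contains the mean value
$\big(x(t_{n+1})-x(t_n)\big)/\Delta t$. We add this increment to \eqref{eq:inv},
use the convexity of $G(\xi_n)$, and apply Lemma \ref{lem:split} with
$A=F(\xi_n)$ and $m=d$:
\begin{align*}
x(t_{n+1})&\in\xi_n+(d+1)\Delta t\,G(\xi_n)+(r_n+L\rho\Delta t)B\\
&\subset\xi_n+\Delta tF(\xi_n)+d\,\Delta t\,G(\xi_n)+(r_n+L\rho\Delta t)B.
\end{align*}
Thus some $\xi_{n+1}\in\xi_n+\Delta tF(\xi_n)$ satisfies
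\begin{equation*}
x(t_{n+1})\in\xi_{n+1}+d\,\Delta t\,G(\xi_n)+(r_n+L\rho\Delta t)B.
\end{equation*}
As $\abs{\xi_{n+1}-\xi_n}\leq K\Delta t$, we have
$G(\xi_n)\subset G(\xi_{n+1})+KL\Delta t\,B$. This gives \eqref{eq:inv} for $n+1$,
because $r_n+L\rho\Delta t+dKL\Delta t^2=r_{n+1}$.

Finally, the quantity $r_n+(2d+1)K\Delta t$ starts at $(3d+1)K\Delta t$ and is
multiplied by $1+L\Delta t$ in each step. So \eqref{eq:inv} yields
\begin{equation*}
\abs{x(t_n)-\xi_n}\leq r_n+dK\Delta t
=K\big((3d+1)(1+L\Delta t)^n-d-1\big)\Delta t,
\end{equation*}
and $(1+L\Delta t)^n\leq e^{LT}$ for $n\leq N$.
\end{proof}

The bound \eqref{eq:new} implies \eqref{eq:old} for all values of the
parameters. Indeed, with $s=LT$, the right-hand side of \eqref{eq:old} minus that
of \eqref{eq:new} is $K\Delta t$ times
\begin{equation*}
(d-1)^2e^s+(s-2)e^s+3d+1.
\end{equation*}
This is positive, since the minimum of $(s-2)e^s$ is $-e$ and $3d+1\geq4$.

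The proof works unchanged for any norm on $\R^d$, and in that generality linear
growth in $d$ cannot be avoided. To see this, let $d$ be even, $N\geq d/2$ and
$x_0=0$, and let $F$ be constantly equal to the set of standard basis vectors. In
the $\ell^1$ norm we have $K=1$ and $L=0$. Let $x'$ equal each basis vector for a
time $\Delta t/d$ in every step. At $n=d/2$, all coordinates of $x(t_n)$ equal
$\Delta t/2$, while those of $\xi_n$ are integer multiples of $\Delta t$. The
$\ell^1$ error is thus at least $d\,\Delta t/2$. In the Euclidean norm the example
gives only $\sqrt d\,\Delta t/2$, the order of the lower bound in
\cite{Sandberg2008}, and we do not close that gap.

\section{The fully discrete case}\label{sec:FD}
When the values of $F$ are finite sets, their cardinality can take the place of
the dimension.

\begin{thm}\label{thm:finite}
Let $F$ be as in Theorem \ref{thm:main}, and suppose that every $F(y)$ has at
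most $M$ elements, where $M\geq2$. For each solution $x:[0,T]\to\R^d$ to
\eqref{eq:DI} and each $N\geq1$ there is a solution $\{\xi_n\}_{n=0}^N$ to
\eqref{eq:FE} with
\begin{equation}\label{eq:newM}
\max_{0\leq n\leq N}\abs{x(t_n)-\xi_n}\leq K\big((3M-2)e^{LT}-M\big)\Delta t.
\end{equation}
\end{thm}
\begin{proof}
The only property of the number $d$ used in the proof of Theorem \ref{thm:main}
is that Lemma \ref{lem:split} applies to each $F(y)$ with $m=d$. The lemma now
applies with $m=M-1$, so that proof holds with $M-1$ in place of $d$.
\end{proof}

Theorem 2.3 of \cite{Sandberg2009} concerns $F(y)=\{f_1(y),\ldots,f_M(y)\}$ with
$M\geq d+1$. The functions $f_i$ are bounded by $K$, their Jacobians are bounded
by $L$, and their first order Taylor remainders obey a uniform quadratic bound.
The error estimate there is
\begin{equation*}
K\big(e^{LT}(LT+8M-10)+2(M-1)\big)\Delta t
\end{equation*}
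plus a nonnegative term of order $\Delta t^2$. Such an $F$ satisfies
\eqref{eq:Fbound} and \eqref{eq:FLip}, and $3M-2\leq8M-10$ for $M\geq2$. That
estimate therefore follows from \eqref{eq:newM}. Neither the condition
$M\geq d+1$ nor any smoothness beyond Lipschitz continuity is needed.

\end{document}
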